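# Boundary Spins Determine the Bulk of Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many spin systems can be observed only on their surface. The inverse boundary problem asks whether such observations determine the interactions inside. On graphs with short cycles and deeply hidden vertices, a solution was known for planar ferromagnetic Ising models without field, where it rests on exact solvability. In this work, we use *Interaction Screening* to solve the problem for pairwise models with any finite alphabet, arbitrary fields and arbitrary nonsingular interactions. We prove that the law of the boundary spins determines the whole model, up to renaming hidden states, on every reduced planar network and on lattice boxes of every dimension $d\ge2$. Neither genericity nor correlation decay is assumed. For a periodic slab of depth $r$ and width at least $4r+3$, observing one face is enough, and this width is sharp in two dimensions. At any fixed depth, a slab with $p$ sites is learned from $O(\log p)$ samples in nearly linear time.

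## 1 Introduction

Unobserved variables are present in most uses of graphical models. Ancestral species are missing from genetic data, the inner layers of a Boltzmann machine are never seen, and a probe may reach only the surface of a magnet. Before estimating the hidden part of such a model, one has to know whether the data determine it at all.

On trees the question was answered by Chang [6], whose spectral argument is related to Kruskal's theorem [15] and was made efficient in [17]. Much less is known in the presence of cycles. Well-separated hidden vertices are treated in [4]. The method of [2] reaches deeper, but it requires correlation decay and a girth that is large compared with the depth. For ferromagnets with one hidden layer, [3] learns the marginal law of the visible layer.

For resistor networks, the corresponding question is the discrete Calderón problem. The conductances of a planar network are determined by boundary measurements exactly when the network is *reduced* [7, 8]. Later work covers nonlinear conductances [14] and nonplanar graphs [13]. Galashin and Pylyavskyy [10] solved the inverse boundary problem for the ferromagnetic Ising model without field on reduced planar networks. Their proof embeds boundary correlations in an orthogonal Grassmannian, a structure that is lost when one adds a field, a third state or a third dimension. To our knowledge, uniqueness has remained open in each of these cases, even for grids.

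In this work, we settle all three cases by one argument. Our starting point is the Interaction Screening method of Vuffray, Misra, Lokhov and Chertkov [19], in the general form given by Vuffray, Misra and Lokhov [18]. They learn fully observed models by multiplying by the inverse of a local Boltzmann factor, which detaches a spin from its neighbors. We screen all the interactions of a spin *except one*. The spin then becomes an invertible measurement of the remaining neighbor, which may be hidden. Repeating this step carries information exactly, over any distance and at any temperature. The resulting estimator removes the network one edge at a time.

Several other ingredients are borrowed. Removing boundary edges and leaves, and locating them through triangles of the medial graph, comes from resistor networks [7, 8]. Our frames play the role of harmonic continuation in [13, 14]. The propagation rule is zero forcing [1], which has also been used to identify quantum spin networks [5]. Our linear equations resemble those of proximal causal inference [16], and the eigenvector step is Chang's [6].

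## 2 Problem formulation

This Section defines the models, the reconstruction task and the assumption on the interactions.

### 2.1 Family of models

A *network* is a finite simple graph $G=(V,E)$ on $p$ vertices with a set $B\subseteq V$ of *visible* vertices. The other vertices are *hidden*. We write $\partial u$ for the set of neighbors of $u$. Spins take values in $\{1,\dots,q\}$, with law

$$
\mu(\sigma)=\frac1Z\exp\Big(\sum_{u\in V}\theta_u(\sigma_u)+\sum_{uv\in E}\theta_{uv}(\sigma_u,\sigma_v)\Big). \tag{1}
$$

The parameters are *centered*: each vector $\theta_u$, and each row and column of each matrix $\theta_{uv}$, sums to zero. Every positive pairwise model has exactly one such representation. The marginal $\mu_B$ of $\sigma_B$ is the *visible law*.

### 2.2 Inverse boundary problem

A *relabeling* permutes the states separately at each hidden vertex. It leaves the visible law unchanged.

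**Definition 1 (Inverse Boundary Problem).** Given the network and either $\mu_B$ or $n$ independent samples from it, recover all parameters in (1) up to a relabeling.

### 2.3 Condition for well-posedness

**Condition 1 (Nonsingular Interactions).** For every edge, the $q\times q$ matrix $M_{uv}(a,b)=e^{\theta_{uv}(a,b)}$ is invertible.

This is the usual assumption on trees [6, 17]. For Ising and Potts models it says only that the couplings on the edges are nonzero. Some such condition is needed, since two hidden states that interact identically with all neighbors cannot be told apart.

A network is *identifiable* for a given $q$ if any two models on it that satisfy Condition 1 and have the same visible law differ by a relabeling.

For quantitative statements, we assume known bounds $\gamma$ on the absolute values of the parameters and $\kappa$ on those of the entries of all $M_{uv}^{-1}$. The letter $C$ denotes constants that depend only on $q,\gamma,\kappa$ and the maximum degree, and may change from line to line.

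## 3 Interaction screening through hidden variables

In this Section, we construct the estimator and bound its error on an arbitrary network.

### 3.1 Forcing sequences and frames

A *forcing sequence* from $S_0\subseteq V$ is a list of pairs $(k_j,v_j)$, $j=1,\dots,s$, such that $k_j\in S_{j-1}$, the vertex $v_j$ is the only neighbor of $k_j$ outside $S_{j-1}$, and $S_j=S_{j-1}\cup\{v_j\}$. We say that the *pivot* $k_j$ *forces* $v_j$, and that the vertices of $S_s$ are *reached*.

**Lemma 1 (Screening).** Assume Condition 1. For every function $f$ of the reached spins there is a function $\tilde f$ of $\sigma_{S_0}$, with $\|\tilde f\|_\infty\le C^s\|f\|_\infty$, such that
$$\mathbb E[\tilde f g]=\mathbb E[fg]$$
for every function $g$ that does not depend on the spins of the pivots.

The surrogate $\tilde f$ depends on the unknown parameters. A second forcing sequence, arriving from another side, lets us find an adequate substitute from data.

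**Definition 2 (Frame).** A *frame* for a pair $(U,U')$ of vertex sets consists of disjoint sets $T,T',F\subseteq B$ and two forcing sequences:

- one from $T\cup F$ that reaches $U$ and has no pivot in $F\cup T'\cup U'$;
- one from $T'\cup F$ that reaches $U'$ and has no pivot in $F\cup T\cup U$.

Its *size* is the number of vertices reached by at least one of the sequences.

### 3.2 The stripping estimator

We allow three *moves* on a network.

- **(M1)** Delete an edge $uv$, provided that $(\partial u,\partial v)$ has a frame with $u,v\in F$.
- **(M2)** Delete a visible vertex $k$ of degree one and make its neighbor $v$ visible. If $v$ was hidden, $(\{v\},\{v\})$ must have a frame with $k\notin T\cup T'\cup F$.
- **(M3)** Delete a visible vertex $k$ of degree zero.

The size of a move is that of its frame, or $1$ if it needs none. After a move, the smaller network carries the model (1) with the remaining parameters. A network is *strippable* if some sequence of moves deletes it entirely. This property does not involve $q$ or $\theta$.

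Let $P$ be the current table of visible probabilities. Given a frame, define the matrix
$$Q(t,t')=P(\sigma_T=t,\ \sigma_{T'}=t',\ \sigma_F\equiv1).$$
For (M1), let $Q_{ab}$ be the same matrix with $\sigma_u,\sigma_v$ set to $a,b$ in place of $1,1$. For (M2), let $Q_a$ be the same matrix with the extra requirement $\sigma_k=a$. We write $\mathbf 1$ for the all-ones vector.

In a move of size $N$, to *solve* a linear system means to minimize the $\ell_1$-norm of its residual subject to $\|y\|_\infty\le C_0^N$. Here $C_0$ is a sufficiently large constant of the same kind as $C$. This is a linear program.

**Algorithm 1 (Stripping with Interaction Screening).** Start from an estimate $P$ of $\mu_B$. Process the moves in order, normalizing $P$ after each.

1. *Move (M1).* For each $a$, solve $y_a^\top Q=\mathbf 1^\top Q_{a1}$. Obtain $\theta_{uv}$ by centering the rows and columns of
$$\log\frac{\mathbf 1^\top Q_{ab}\mathbf 1}{y_a^\top Q_{1b}\mathbf 1}. \tag{2}$$Divide $P$ by $M_{uv}(\sigma_u,\sigma_v)$.

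2. *Move (M2).* First estimate $K(a,z)=\mu(\sigma_k=a\mid\sigma_v=z)$. If $v$ is visible, read it from $P$. Otherwise solve $y_a^\top Q=\mathbf 1^\top Q_a$ and $Qy_b'=Q_b\mathbf 1$, form
$$A_c(a,b)=\frac{y_a^\top Q_c\,y'_b}{\mathbf 1^\top Q\mathbf 1}, \tag{3}$$
and extract $K$ by the eigenvector computation of Lemma 3 below.

   Then obtain $\theta_k$ and $\theta_{kv}$ by centering $\log K$, and put $L(a,z)=e^{\theta_k(a)}M_{kv}(a,z)$. If $v$ was hidden, apply $L^{-1}$ to coordinate $k$ of $P$ and rename that coordinate $v$. Otherwise divide $P$ by $L(\sigma_k,\sigma_v)$ and sum over $\sigma_k$.

3. *Move (M3).* Obtain $\theta_k$ by centering the logarithm of the marginal of $\sigma_k$, and sum $P$ over $\sigma_k$.

### 3.3 Error bound

**Theorem 1 (Error Bound for Stripping).** Assume Condition 1, and fix a sequence of moves whose sizes add up to $N$. Suppose that the input satisfies $\|P-\mu_B\|_1\le\epsilon\le C^{-N}$. Then, up to one relabeling, Algorithm 1 returns every parameter of the deleted vertices and edges with error at most $C^N\epsilon$. In particular, a strippable network is identifiable for every $q$.

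Lemma 1 and Theorem 1 are proved in Appendix A.

## 4 Identification and estimation from the boundary

We now apply Theorem 1 to planar networks and to lattices.

### 4.1 Planar networks

A *chord diagram* is a finite family of simple curves in a disc, called *strands*, with distinct endpoints on the boundary circle. Two strands meet at most once, transversally, and no three meet at a point.

The strands cut the disc into *cells*. Color them black and white so that cells sharing a side differ. The associated network has a vertex for each black cell, visible if the cell touches the circle. It has an edge for each crossing, joining the two black cells that meet there.

A network is *circular planar* if it is drawn in the disc with exactly its visible vertices on the circle. It is *reduced* if it arises from a chord diagram. Equivalently, its medial graph has no closed strand, self-crossing or double crossing. These are the networks of [7, 8, 10].

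**Theorem 2 (Planar Networks).** The network of every chord diagram is strippable. A connected circular planar network is identifiable for every $q$ if and only if it is reduced.

For planar ferromagnets without field, the boundary law and the boundary pair correlations carry the same information [12]. Theorem 2 therefore contains the uniqueness theorem of [10]. It extends that theorem to fields, couplings of both signs, Potts models and all other nonsingular pair interactions. The proof is in Appendix B. Its "only if" part follows from known results.

### 4.2 Lattices in any dimension

Let $d\ge2$, and use nearest-neighbor edges. A *box* is a set $\prod_{i=1}^d\{0,\dots,m_i\}$. Its boundary consists of the points with $x_i\in\{0,m_i\}$ for some $i$. The *slab* of width $m$ and depth $r\ge1$ is $\mathbb Z_m^{d-1}\times\{0,\dots,r\}$, with only the face $x_d=0$ visible.

**Theorem 3 (Lattices).** The following networks are strippable, and hence identifiable for every $q$:

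- (a) any box whose visible set contains its boundary;
- (b) any slab with $m\ge4r+3$.

For $d=q=2$ and $3\le m<4r+3$, the slab is not identifiable.

The same count $4r+3$ occurs for circular resistor networks [9].

### 4.3 Sample complexity

The frames in a slab are local, so the estimator needs only marginals on small windows.

**Theorem 4 (Learning a Slab from One Face).** Consider a slab with $m\ge4r+3$ that satisfies Condition 1, and let $\alpha,\delta\in(0,1)$. Suppose that
$$
n\ \ge\ \exp\big(Cr^{3d-1}\big)\,\alpha^{-2}\log(p/\delta). \tag{4}
$$
Then, with probability at least $1-\delta$, an algorithm using $n$ samples of the visible face recovers every parameter within $\alpha$, up to one relabeling. It performs $\widetilde O(pn)$ arithmetic operations.

The cost remains polynomial in $p$ up to depth $(\log p)^{1/(3d-1)}$. Some exponential dependence on the depth is unavoidable. For small $\gamma$, Dobrushin's comparison theorem [11, Theorem 8.20] shows that changing one interaction at depth $r$ moves the visible law by only $e^{-\Omega(r)}$ in total variation.

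Theorems 3 and 4 are proved in Appendix C. Table 1 compares our results with the closest earlier ones.

*Table 1: Reconstruction of discrete models with deeply hidden vertices.*

| Source | Graph | Model | Guarantee |
|---|---|---|---|
| [6, 17] | trees | any $q$, nonsingular | parameters |
| [2] | large girth | correlation decay | structure |
| [10] | reduced planar | ferromagnetic Ising, no field | couplings |
| Theorem 2 | reduced planar | any $q$, nonsingular | all parameters |
| Theorem 3 | boxes and slabs, any $d$ | any $q$, nonsingular | all parameters |
| Theorem 4 | slabs of fixed depth | any $q$, nonsingular | $O(\alpha^{-2}\log p)$ samples |

## 5 Conclusion and future work

The boundary of a discrete spin system determines its bulk for a reason that does not involve exact solvability: a nonsingular interaction can be inverted once the other interactions at the same spin are screened. This gives a complete answer for planar networks and a positive answer for lattices in all dimensions.

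Our results assume a known graph and use joint laws of many boundary spins. We leave open the recovery of an unknown graph, and the gap between $e^{\Omega(r)}$ and the bound (4). For a fixed $q\ge3$, we also do not decide whether some planar networks that are not reduced are identifiable.

# Appendices

Appendix A analyzes the estimator. Appendix B constructs frames in planar networks. Appendix C constructs them in lattices and derives the sample complexity.

## A Proof of the error bound

**Proposition 1 (One Move).** Suppose that a move of size $N$ receives a table within $\epsilon\le C^{-N}$ of the current visible law in $\ell_1$-norm. Then the parameters it returns have error at most $C^N\epsilon$, and its output table is within $C^N\epsilon$ of the new visible law. If the move makes a vertex visible, these statements hold after one permutation of the states of that vertex.

The theorem follows quickly, so we give its proof first.

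*Proof of Theorem 1.* Every intermediate model satisfies the same bounds $\gamma,\kappa$. Apply Proposition 1 to the moves in turn, so that the factors multiply to $C^N$. A hidden vertex becomes visible at most once, and hence the permutations form a single relabeling.

For identifiability, take two models with the same visible law and choose $\gamma,\kappa$ valid for both. Run the algorithm on that law. With $\epsilon=0$, its output equals each of the two models up to a relabeling. ∎

### A.1 Screening

*Proof of Lemma 1.* Consider one step, in which $k\in S$ has a single neighbor $v$ outside $S$. Fix the spins in $S\setminus\{k\}$, and write $f(a,z)$ for the value of $f$ at $\sigma_k=a$, $\sigma_v=z$. Put $M=M_{kv}$ and
$$h(a)=\theta_k(a)+\sum_{w\in\partial k\setminus\{v\}}\theta_{kw}(a,\sigma_w).$$
Define a function of $\sigma_S$ by
$$
\tilde f(a)=e^{-h(a)}\sum_z M^{-1}(z,a)\sum_{a'}e^{h(a')}M(a',z)f(a',z). \tag{5}
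$$
Given all the other spins, the law of $\sigma_k$ is proportional to $e^{h(a)}M(a,\sigma_v)$. The screening factor $e^{-h(a)}$ cancels $e^{h(a)}$, and $M^{-1}M=I$. Therefore
$$\sum_a\tilde f(a)e^{h(a)}M(a,\sigma_v)=\sum_af(a,\sigma_v)e^{h(a)}M(a,\sigma_v).$$
Thus $f$ and $\tilde f$ have the same conditional expectation given all spins except $\sigma_k$. It follows that $\mathbb E[\tilde fg]=\mathbb E[fg]$ whenever $g$ does not depend on $\sigma_k$. Formula (5) also gives $\|\tilde f\|_\infty\le C\|f\|_\infty$.

Applying this step for $j=s,s-1,\dots,1$ proves the lemma. ∎

Fix a frame of size $N$ for $(U,U')$, and let $Q$ now be computed from the true law. Write $\mathbb E_F[X]=\mathbb E[X\,1_{\sigma_F\equiv1}]$. Let $1_t$ and $1_{t'}$ be the indicators of $\sigma_T=t$ and $\sigma_{T'}=t'$. We identify a vector $y$ with the function $y(\sigma_T)$.

**Lemma 2 (Any Solution Suffices).** Let $f$ be a function of $\sigma_U$, and define the row vector $\beta_f(t')=\mathbb E_F[f1_{t'}]$.

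- (i) The system $y^\top Q=\beta_f$ has a solution with $\|y\|_\infty\le C^N\|f\|_\infty$.
- (ii) For every vector $y$ and every function $g$ of the spins reached by the second sequence,
$$\big|\mathbb E_F[(y-f)g]\big|\le C^N\|g\|_\infty\,\|y^\top Q-\beta_f\|_1 .$$

The same holds with the two sides of the frame exchanged.

*Proof.* For (i), apply Lemma 1 to $f$ and the first sequence. The function $1_{t'}1_{\sigma_F\equiv1}$ involves no pivot of that sequence. Hence $y(t)=\tilde f(\sigma_T=t,\sigma_F\equiv1)$ is a solution.

For (ii), the function $(y-f)1_{\sigma_F\equiv1}$ depends only on spins in $T\cup U\cup F$. None of these is a pivot of the second sequence. By Lemma 1, we may replace $g$ by a surrogate $\tilde g(\sigma_{T'},\sigma_F)$. The expectation becomes
$$\sum_{t'}\tilde g(t',\sigma_F\equiv1)\,(y^\top Q-\beta_f)(t'),$$
and $\|\tilde g\|_\infty\le C^N\|g\|_\infty$. ∎

Suppose that $\|f\|_\infty\le C$, and that $Q$ and $\beta_f$ are known within $\epsilon$ in entrywise $\ell_1$-norm. We choose $C_0$ so that the solution in (i) is feasible for the linear program. On the feasible set, the true and estimated residuals differ by at most $(C_0^N+1)\epsilon$. The computed $y$ therefore has true residual at most $2(C_0^N+1)\epsilon$, and (ii) yields
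$$
\big|\mathbb E_F[yg]-\mathbb E_F[fg]\big|\le C^N\|g\|_\infty\,\epsilon. \tag{6}
$$
No bound on the singular values of $Q$ is needed.

### A.2 Three independent views

The next lemma is the spectral step of [6, 17], in a deterministic form.

**Lemma 3.** Let $K$ range over a compact set of invertible positive $q\times q$ matrices whose columns sum to one. Let $\pi$ range over a compact set of positive probability vectors, and put
$$
A_c(a,b)=\sum_z\pi(z)K(a,z)K(b,z)K(c,z). \tag{7}
$$
From an approximation of $A$ with sufficiently small error $\eta$, one can compute $K$ up to a permutation of its columns, with error $O(\eta)$. The constants are uniform over the two compact sets.

*Proof.* The sum $A_+=\sum_cA_c$ equals $K\operatorname{diag}(\pi)K^\top$. For any real $\lambda$,
$$
\Big(\sum_c\lambda^cA_c\Big)A_+^{-1}=K\operatorname{diag}_z\Big(\sum_c\lambda^cK(c,z)\Big)K^{-1}.
$$
The difference of two eigenvalues is a nonzero polynomial in $\lambda$ with at most $q-1$ nonzero roots. Some $\lambda\in\{1,\dots,q^3\}$ therefore gives distinct eigenvalues. By compactness, the best separation among these choices is uniformly positive.

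Choose the $\lambda$ with the best estimated separation. For small $\eta$, its true separation is also uniformly positive. Eigenvectors of simple eigenvalues are locally Lipschitz functions of the matrix. Normalizing them to have sum one gives the columns of $K$ within $O(\eta)$. ∎

### A.3 Analysis of one move

*Proof of Proposition 1.* All conditional probabilities of a single spin are at least $1/C$. In particular, $\mu(\sigma_F\equiv1)\ge C^{-N}$. Below, the matrices $Q$ are the true ones. Replacing them by their estimates changes each numerator and denominator in (2) and (3) by at most $C^N\epsilon$.

**Move (M1).** Define
$$f_a=\frac{\mu(\sigma_u=a\mid\sigma_{\partial u})}{\mu(\sigma_u=1\mid\sigma_{\partial u})},\qquad f'_b=\frac{\mu(\sigma_v=b\mid\sigma_{\partial v})}{\mu(\sigma_v=1\mid\sigma_{\partial v})}.$$
These functions take values in $[1/C,C]$. Changing $(\sigma_u,\sigma_v)$ from $(1,1)$ to $(a,b)$ multiplies the weight (1) by $R(a,b)f_af'_b$, where
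$$R(a,b)=\frac{M_{uv}(a,b)M_{uv}(1,1)}{M_{uv}(a,1)M_{uv}(1,b)} .$$
Consequently,
$$Q_{ab}(t,t')=R(a,b)\,\mathbb E_F[f_af'_b1_t1_{t'}].$$
Since $f_1=f'_1=1$ and $R(a,1)=R(1,b)=1$, we have
$$\mathbf 1^\top Q_{a1}=\beta_{f_a},\qquad y_a^\top Q_{1b}\mathbf 1=\mathbb E_F[y_af'_b].$$
By (6) with $g=f_b'$, the last quantity is within $C^N\epsilon$ of $\mathbb E_F[f_af'_b]$, which is at least $C^{-N}$. Hence (2) is within $C^N\epsilon$ of $\log R(a,b)$. Centering the rows and columns of $\log R$ gives $\theta_{uv}$.

**Move (M2).** If $v$ is visible, $K$ is read off with error $C\epsilon$. Suppose that $v$ is hidden. It is the only neighbor of $k$, and $k\notin T\cup T'\cup F$, so
$$Q_a(t,t')=\mathbb E_F[K(a,\sigma_v)1_t1_{t'}].$$
The two systems in the algorithm are thus those of Lemma 2 for $K(a,\sigma_v)$ and, with sides exchanged, for $K(b,\sigma_v)$. Moreover,
$$y_a^\top Q_c\,y_b'=\mathbb E_F[y_a\,y_b'\,K(c,\sigma_v)].$$

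Apply (6) with $g=y'_bK(c,\sigma_v)$ to replace $y_a$ by $K(a,\sigma_v)$. Then apply its mirror image with $g=K(a,\sigma_v)K(c,\sigma_v)$ to replace $y_b'$ by $K(b,\sigma_v)$. It follows that (3) is within $C^N\epsilon$ of (7), with
$$\pi(z)=\mu(\sigma_v=z\mid\sigma_F\equiv1)\ge1/C.$$
Lemma 3 recovers $K$ within $C^N\epsilon$, up to a permutation of the states of $v$.

In both cases,
$$\log K(a,z)=\theta_k(a)+\theta_{kv}(a,z)-\log\sum_{a'}L(a',z).$$
Centering rows and columns gives $\theta_{kv}$. Averaging over $z$ and centering in $a$ gives $\theta_k$.

**Move (M3).** The marginal of $\sigma_k$ is proportional to $e^{\theta_k}$, so the error is at most $C\epsilon$.

**Updating the table.** By (1), each update with exact parameters maps the current visible law to a multiple of the new one. The multiple lies in $[1/C,C]$. The update is a linear map of $\ell_1$ operator norm at most $C$, and it is $C$-Lipschitz in the parameters it uses. After normalization, the error is therefore at most $C^N\epsilon$. ∎

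## B Proofs for planar networks

A *corner* of a chord diagram is a region bounded by an arc of the circle and by one of the following:

- one whole strand;
- two segments that run from the circle along two strands to their crossing, called the *apex*, where at least one segment has no crossing in its interior.

A cell that is a corner is a *digon* in the first case and a *triangle* in the second.

**Lemma 4.** Every corner contains a digon or a triangle.

*Proof.* Among the corners it contains, take one that is minimal under inclusion. Suppose that one of its strand sides is crossed. Follow that side from the circle to its first crossing. The strand met there enters the corner. It can neither cross that side again nor cross the other side, if there is one, since the other side is uncrossed. It therefore ends on the arc and cuts off a smaller corner, which is a contradiction.

So no side is crossed. Any strand meeting the interior would then lie entirely inside and again cut off a smaller corner. The minimal corner is thus a cell. ∎

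To *erase* a digon or triangle, push the circle inward just past it. This produces a chord diagram in a smaller disc. Erasing a digon removes one strand and brings no new cell to the circle. Erasing a triangle removes its apex and brings to the circle only the cell opposite at the apex. All other cells persist.

*Proof of Theorem 2.* By Lemma 4, we can erase digons and triangles until no strand remains. At most one isolated visible vertex is then left. The effect of each erasure on the network is as follows.

- A white digon changes nothing.
- A black digon deletes an isolated visible vertex.
- A white triangle deletes an edge between visible vertices.
- A black triangle deletes a visible leaf and makes its neighbor visible.

It remains to construct frames for the triangles.

**The four sectors.** Let $\Gamma$ be a triangle with apex $x$. The two strands through $x$ divide the disc into four sectors. In cyclic order, call them $\Gamma,\Delta,\Theta,\Delta'$.

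Let $T$, $F$ and $T'$ consist of the visible vertices in $\Delta$, $\Theta$ and $\Delta'$, respectively. If $\Gamma$ is white, let $u\subseteq\Delta$ and $v\subseteq\Delta'$ be the black cells at $x$, and transfer both to $F$. If $\Gamma$ is black, call it $k$, and let $v\subseteq\Theta$ be the opposite cell.

**The first forcing sequence.** The sector $\Delta$ is a corner, because the side it shares with $\Gamma$ is uncrossed. In an auxiliary copy of the diagram, use Lemma 4 to erase digons and triangles inside $\Delta$ until $\Delta$ is a single cell. The crossing $x$ and the four cells around it survive, and $\Delta$ remains a corner throughout.

Alongside these erasures we build a forcing sequence from $T\cup F$. We maintain two properties.

1. Every black cell of $\Delta\cup\Theta$ that touches the current circle has been reached.
2. Both ends of every erased edge have been reached.

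They hold at the start, and erasing a digon preserves them. The four cells at the apex of an erased triangle lie in $\Delta\cup\Theta$. If that triangle is white, both black cells at its apex already touch the circle, so the properties persist. If it is black, it has been reached by property 1. By property 2, so have all its neighbors except possibly the opposite cell. It forces that cell if necessary, and the properties persist again.

Every pivot is an erased cell of $\Delta$, so no pivot lies in $F\cup T'$. The second forcing sequence is built in the same way in $\Delta'$.

**White $\Gamma$.** At the end, $\Delta$ is the cell $u$, and $x$ is its only remaining edge. By property 2 and $v\in F$, all of $\partial u$ has been reached.

Adjacent black cells are separated only by the two strands of their crossing. A cell in $\Delta$ is separated from $v$ by both strands through $x$, and these strands cross only once. The only neighbor of $v$ in $\Delta$ is therefore $u$, and no pivot lies in $\partial v$. Together with the symmetric statements, this gives the frame for (M1).

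**Black $\Gamma$.** At the end, the side between $\Delta$ and $\Theta$ is uncrossed. The cell $v$ extends along it to the circle, and has been reached by property 1. It is not a pivot, since it lies in $\Theta$. Together with the symmetric statements, this gives the frame for (M2). The network is thus strippable.

**The converse.** We use the following result of [7, 8]. Star–triangle transformations bring a connected circular planar network that is not reduced to one containing a loop, a hidden leaf, or two edges in series or in parallel.

For ferromagnetic Ising models without field, the star–triangle transformation is a bijection of positive couplings that preserves the visible law (see [10]). Each of the listed configurations admits a continuum of positive couplings with the same visible law. Hence so does the original network. There are only finitely many relabelings, so the network is not identifiable for $q=2$. ∎

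## C Proofs for lattices

### C.1 Boxes

*Proof of Theorem 3(a).* An allowed move stays allowed when more vertices are visible, so we may assume that $B$ is the boundary. If no vertex is hidden, every edge has the frame $F=V$, $T=T'=\emptyset$, and (M3) finishes the stripping. Otherwise we remove the face $x_d=0$ and use induction.

Fix a direction $i<d$. Let *slice* $s$ consist of the points with $x_i=s$ and $0<x_j<m_j$ for all $j\ne i$. Let $T$ be slice $0$, let $T'$ be slice $m_i$, and let $F$ be the rest of the boundary.

Once $F$ and the slices $0,\dots,s-1$ are reached, each vertex of slice $s-1$ forces its neighbor in slice $s$. Thus slice $s$ is reached from $T\cup F$ with pivots in slices of smaller index. Likewise, it is reached from $T'\cup F$ with pivots in slices of larger index.

Let $u$ and $v=u+e_i$ lie in the face. Every neighbor of $u$ is in $F$ or in slice $u_i$. Every neighbor of $v$ is in $F$ or in slice $u_i+1$. Stopping the two sequences at these slices gives a frame for (M1). No force uses an edge of the face, so all edges of the face can be deleted in turn.

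Each vertex $k$ of the face is now a leaf with neighbor $v=k+e_d$. If $v$ is hidden, take $i=1$ and stop both sequences at slice $v_1$. Omit from $F$ the vertex $k$ and the leaves already deleted. Since $k$ is adjacent to no pivot, this is a frame for (M2). After all leaves are deleted, a smaller box with visible boundary remains. ∎

### C.2 Slabs

*Lateral distance* means the $\ell_\infty$-distance in $\mathbb Z_m^{d-1}$.

**Lemma 5 (Local Frames).** Let $m\ge4r+3$.

- (i) Every edge of the visible face has a frame for (M1) of size $O(r^d)$, within lateral distance $2r+2$ of each of its ends. The frame survives the deletion of other edges of the face.
- (ii) Suppose that the vertices of the face within lateral distance $2r$ of $k$ have become leaves, some of which, other than $k$, may have been removed by (M2). Then $k$ has a frame for (M2) of size $O(r^d)$ within that distance.

*Proof.* First let $d=2$, and write $(j,h)$ for position $j$ and depth $h$. We show that $(0,1)$ is reached from the points $(j,0)$, $0\le j\le2r+1$, using pivots with $1\le j\le2r$. There are $2r$ rounds.

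- For $h=0,\dots,r-1$, each $(j,h)$ with $h+1\le j\le2r-h$ forces $(j,h+1)$. All points with $h\le j\le2r+1-h$ are then reached.
- For $h=r,\dots,1$, the point $(h,h)$ forces $(h-1,h)$. Its right and upper neighbors were reached in the first phase. Its lower neighbor is absent when $h=r$, and otherwise was reached in the preceding round.

For $d>2$, let $j$ be one lateral coordinate and call the other $d-2$ lateral coordinates transverse. Start from the points of the face with $0\le j\le2r+1$ and transverse distance at most $2r$ from the target. In round $\ell$, perform the same forces at transverse distance at most $2r-\ell$. The transverse neighbors of each pivot were reached earlier, so the sequence is valid. All sets below are restricted to transverse distance $2r$.

For (i), put the ends of the edge at $j=0$ and $j=1$. In the face, take
$$T=\{-2r\le j\le-1\},\qquad T'=\{2\le j\le2r+1\},\qquad F=\{j\in\{-2r-1,\,0,\,1,\,2r+2\}\}.$$
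These sets are disjoint modulo $m$, because $m\ge4r+3$. A reflection and a translation of the sequence above reach the hidden neighbors of the two ends. Their pivots have $j\in[-2r,-1]$ and $j\in[2,2r+1]$, respectively, so Definition 2 holds. No force uses an edge of the face.

For (ii), put $k$ at $j=0$ and take $F=\emptyset$. Let $T$ and $T'$ consist of the topmost remaining vertices of the columns with $-2r\le j\le-1$ and $1\le j\le2r$. Use the sequence above and its reflection, skipping the first force in columns whose leaf is gone. The starting points at $j=0$ and $j=\pm(2r+1)$ are not needed, since the pivots in the face are leaves. ∎

*Proof of Theorem 3(b) and of sharpness.* Lemma 5 removes the edges of the face and then its vertices, which lowers the depth by one. At depth zero no vertex is hidden. Hence the slab is strippable.

For $d=2$, the slab is circular planar and has $m(2r+1)$ edges. In a planar ferromagnetic Ising model without field, every even boundary correlation is a Pfaffian of boundary pair correlations [12], and the odd ones vanish. The visible law is thus determined by $\binom m2$ continuous functions of the couplings.

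If $m<4r+3$, then $\binom m2<m(2r+1)$. By invariance of domain, two distinct vectors of positive couplings have the same visible law. A relabeling can only change the signs of couplings, so the slab is not identifiable. ∎

### C.3 Sample complexity

*Proof of Theorem 4.* Fix a column $w\in\mathbb Z_m^{d-1}$, and put $\rho_0=(r+1)(4r+2)$. Treat as visible only the *window* of the face within lateral distance $\rho_0$ of $w$.

**Stripping near one column.** Say that the network is at stage $(\ell,\rho)$ if the following hold:

- within lateral distance $\rho$ of $w$, the layers above depth $\ell$ are deleted and layer $\ell$ is visible;
- no edge inside or below layer $\ell$ has been deleted.

We begin at stage $(0,\rho_0)$. For $\ell<r$, use the frames of Lemma 5 for depth $r-\ell$. First delete the edges of layer $\ell$ that have an end within distance $\rho-2r-2$ of $w$. Then delete the vertices of that layer within distance $\rho-4r-2$. All these frames lie within distance $\rho$, where the network coincides with a slab. We arrive at stage $(\ell+1,\rho-4r-2)$.

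The last stage is $(r,4r+2)$. There, each edge $uv$ with an end within distance $1$ of $w$ has the frame $F=\partial u\cup\partial v$, $T=T'=\emptyset$. Delete these edges, and then the isolated vertices. Column $w$ and the adjacent columns have now been removed, together with all their edges.

This takes $O(r\rho_0^{d-1})=O(r^{2d-1})$ moves, each of size $O(r^d)$. By Theorem 1, the removed parameters are recovered within $\alpha$ if the law of the window is known within $\alpha\exp(-Cr^{3d-1})$ in $\ell_1$-norm.

A window has $\exp(O(r^{2d-2}))$ configurations. Apply Hoeffding's inequality to each configuration of each window. A union bound shows that, under (4), all empirical window laws have the required accuracy with probability at least $1-\delta$.

**Aligning the labels.** Different runs may name hidden states differently. We take the fields, vertical interactions and labels of each column from its own run. For a horizontal edge between columns $w$ and $w'$, we take the estimate from the run at $w$ and translate its labels on $w'$ as follows.

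Two columns of any $M_{uv}$ differ by at least $1/(q\kappa)$ in some entry. Hence two columns of $\theta_{uv}$ differ by at least $1/C$ in some entry. By adjusting the constant in (4), we may assume that $\alpha$ is less than a quarter of this separation.

Both runs estimate the vertical interactions at $w'$, and their labels agree at depth zero. Suppose that the labels are matched at depth $h$. Pairing the nearest columns of the two estimates of the interaction between depths $h$ and $h+1$ then matches the labels correctly at depth $h+1$. By induction, all estimates refer to a single relabeling.

**Running time.** Tabulating the windows takes $pn\operatorname{poly}(r)$ operations. Each run solves $\operatorname{poly}(r)$ linear programs and updates tables of size $\exp(O(r^{2d-2}))$, to precision $\alpha\exp(-Cr^{3d-1})$. Under (4), the total is $\widetilde O(pn)$. ∎
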